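# Temporally-Biased Sampling via Samples of Size One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hentschel, Haas, and Tian proved that their reservoir scheme R-TBS maintains a bounded sample of a data stream whose inclusion probabilities decay exactly exponentially with age, whatever the arrival rate. We give a short proof that follows a single item drawn from the reservoir. Downsampling does not change the distribution of this item, so the theorem reduces to the recursion that defines the weights. We then apply the same idea to every slot of the reservoir. The resulting scheme, S-TBS, has the same inclusion probabilities, size bound, and sample-size distribution as R-TBS, but uses no fractional samples. Its proof consists of checking one invariant, and needs neither a downsampling lemma nor a union lemma.

## 1 Introduction

A model that is retrained on a sample of an evolving stream is only as current as that sample. The sample should therefore favor recent items. It should also keep some older ones, in case earlier patterns return, and it should fit in a fixed amount of memory. Hentschel, Haas, and Tian [7] formalize these goals by asking for samples $S_t$ of at most $n$ items such that

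$$
\Pr[i\in S_t]\,/\,\Pr[j\in S_t]=e^{-\lambda(t''-t')} \tag{1}
$$

whenever $i$ and $j$ arrived at times $t'\le t''\le t$.

Give an item $i$ of age $a$ the weight $w_t(i)=e^{-\lambda a}$, let $W_t$ be the total weight, and put $C_t=\min(n,W_t)$. The main theorem of [7], stated in Section 4.3 there, concerns a one-pass algorithm called Reservoir-Based Time-Biased Sampling (R-TBS). Together with the size bound built into the algorithm, it says that for every sequence of arrivals

$$
\Pr[i\in S_t]=\frac{C_t}{W_t}\,w_t(i)
\qquad\text{and}\qquad
|S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\}. \tag{2}
$$

**Existing proofs:** R-TBS stores a "latent" sample of fractional size and shrinks it with a downsampling routine. The proof in [7] first analyzes this routine. It then carries the inclusion probabilities of old and new items through four kinds of transition between saturated and unsaturated reservoirs. The simplest proof known to us is the streamlined one in the journal version [8], whose method also underlies [9]. That version changes the algorithm so that there is only one kind of transition. In exchange, it needs a union operation on latent samples, with its own correctness proof, and a check that the target probabilities never increase.

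**R-TBS:** We prove (2) for the original algorithm by following a *probe*, a single item drawn from the reservoir. Downsampling is invisible to the probe, and each batch replaces it with probability equal to that batch's share of the total weight. The probe is therefore a weighted sample of size one, which is all that the first part of (2) asserts. This replaces the four-case induction by one recursion, with no union operation or monotonicity check. From the earlier proof we retain only a symmetry observation and the evaluation of the three constants in the downsampling routine.

**S-TBS:** Those constants are features of one algorithm, and the guarantee (2) can be obtained without them. Our scheme, Slot-Based Time-Biased Sampling (S-TBS), arranges the reservoir so that *every slot* is a weighted sample of size one. Decay then amounts to cutting off the end of a list, and an arrival costs at most one exchange. This gives a second, independent proof that (2) is attainable in one pass with $n$ slots, in which latent samples do not appear at all.

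**Organization:** Section 2 fixes notation and recalls two classical schemes. Sections 3 and 4 treat R-TBS and S-TBS. Section 5 discusses related work, and Section 6 concludes. The two main proofs are in Appendix A.

## 2 Setting and Prior Schemes

**Setting:** Fix an integer $n\ge1$ and a decay rate $\lambda\ge0$, and write $p=e^{-\lambda}$. Disjoint finite batches $\mathcal B_1,\mathcal B_2,\dots$, possibly empty, arrive at times $1,2,\dots$. As in [7], there may be an initial sample of at most $n$ items, which we call $\mathcal B_0$. Set $B_t=|\mathcal B_t|$ and $U_t=\bigcup_{s\le t}\mathcal B_s$. With weight zero for items that have not yet arrived,

$$
w_0=\mathbf 1_{\mathcal B_0},\qquad w_t=p\,w_{t-1}+\mathbf 1_{\mathcal B_t}. \tag{3}
$$

Thus $W_t=pW_{t-1}+B_t$, and $W_t=0$ only if $U_t$ is empty.

The batches are arbitrary but fixed, so $W_t$ and $C_t$ are not random. Random batches that are independent of the sampler's coins are covered by conditioning. Our arguments never use that $p$ is the same at each step. Real arrival times are therefore covered by taking $p=e^{-\lambda\Delta}$ after a gap of length $\Delta$.

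**Weighted sampling of one item:** Store one item, and let each arrival replace it with probability equal to the arrival's weight divided by the new total weight. The stored item then has distribution $w_t/W_t$ [3, 4]. Decay requires no action, because it does not change relative weights.

**Shuffling and reservoir sampling:** The incremental Fisher–Yates shuffle puts the $k$th arrival in a uniform position among $1,\dots,k$ and moves the displaced item, if any, to position $k$. Storing only the first $n$ positions gives classical reservoir sampling [10, 11].

These two schemes motivate our arguments, but the proofs use no cited result.

## 3 Reservoir-Based TBS

We first restate the algorithm of [7] and then explain why it is correct.

### 3.1 The R-TBS Algorithm

A *latent sample* $L$ of weight $C$ consists of $\lfloor C\rfloor$ *full* items, each of mass 1, and, if $f=C-\lfloor C\rfloor>0$, one *partial* item of mass $f$. To produce a sample from $L$, output all full items, and output the partial item with probability $f$. Each item is thus output with probability equal to its mass, and the masses sum to $C$.

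R-TBS starts with the items of $\mathcal B_0$ as full items. Algorithm 1 turns a latent sample of weight $C_{t-1}$ into one of weight $C_t$.

**Algorithm 1: R-TBS, step $t\ge1$**

```
1  if min(W_{t-1}, W_t) < n then
2      downsample L to weight p·W_{t-1}
3      add the whole batch to L as full items        // weight is now W_t
4      if W_t > n then downsample L to weight n
5  else                                              // L has n full items
6      m ← StochRound(n·B_t / W_t)
7      replace a uniform m-subset of L by a uniform m-subset of the batch
8  output a sample S_t produced from L
```

Here $\mathrm{StochRound}(x)$ is the random element of $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$, and downsampling to the current weight does nothing. The listing in [7] has a separate branch for $W_t<n\le W_{t-1}$. That branch executes exactly lines 2 and 3, so the two listings describe the same algorithm.

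Line 2 is well defined because $pW_{t-1}\le\min(W_{t-1},W_t)\le C_{t-1}$ in that branch. Line 7 is well defined because $nB_t/W_t$ is at most the integer $\min(n,B_t)$.

### 3.2 Downsampling

Algorithm 2 reduces the weight of a latent sample from $C$ to $C'$, where $0<C'<C$. Write $\theta=C'/C$, and let $f$ and $f'$ be the fractional parts of $C$ and $C'$. The operations Swap and Move both turn a uniformly chosen full item into the partial item. Swap makes the former partial item, if any, full, whereas Move discards it.

**Algorithm 2: Downsampling**

```
(a) if ⌊C'⌋ = 0:
        with probability 1 − f/C, Swap
        discard all full items
(b) if 0 < ⌊C'⌋ = ⌊C⌋:
        with probability 1 − (1 − θf)/(1 − f'), Swap
(c) if 0 < ⌊C'⌋ < ⌊C⌋:
        with probability θf, keep ⌊C'⌋ uniformly chosen full items and Swap
        otherwise, keep ⌊C'⌋+1 uniformly chosen full items and Move
finally, if f' = 0, discard the partial item
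```

The probability in (b) lies in $[0,1]$, since there $\theta f-f'=(1-\theta)\lfloor C\rfloor\ge0$. Each case leaves $\lfloor C'\rfloor$ full items and, before the last line, one partial item. The result is therefore a latent sample of weight $C'$.

### 3.3 Properties of R-TBS

A *probe* of a nonempty latent sample is one of its items, drawn with probability proportional to mass. Probes are used only in the analysis. Let $\mu_t$ be the unconditional distribution of a probe taken after step $t$, with $\mu_t=0$ if no item has arrived. Since the masses sum to the nonrandom number $C_t$,

$$
\Pr[i\in S_t]=C_t\,\mu_t(i). \tag{4}
$$

So we need to show that $\mu_t=w_t/W_t$, a statement in which $n$ does not occur. Intuitively, the reservoir is a well-stirred tank and $\mu_t$ is its composition. Draining the tank leaves the composition unchanged, so it does not matter how much is drained. All that matters is that the new batch makes up a fraction $B_t/W_t$ of the mixture.

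**Theorem 3.1** (Hentschel, Haas, and Tian [7]). *R-TBS satisfies (2) for all $t\ge0$ and $i\in U_t$. In particular, (1) holds and $|S_t|\le n$.*

The proof is in Appendix A.

## 4 Slot-Based TBS

R-TBS needs a careful downsampling routine because its stored items are not interchangeable: the partial item and a typical full item have different distributions. If every slot had the distribution of a probe, we could drain the reservoir by just emptying slots. S-TBS maintains this property.

### 4.1 The S-TBS Algorithm

The state consists of the total weight $W$ and slots $a_1,\dots,a_n$, each empty or holding one item. The sample is the set of stored items. Let

$$
c_j(W)=\text{length of }[j-1,j]\cap[0,W],
\qquad\text{so that}\qquad
\sum_{j=1}^n c_j(W)=\min(n,W).
$$

For example, the sequence $c_j(2.5)$ is $1,1,0.5,0,\dots$. Slot $j$ will be occupied with probability $c_j(W)$.

**Algorithm 3: S-TBS**

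```
 1  W ← 0; all slots are empty
 2  for t ← 0, 1, 2, ... do
 3      keep the item in each occupied slot j with probability
            c_j(pW)/c_j(W), and otherwise empty the slot
 4      W ← pW
 5      for each item x in batch t do
 6          W ← W + 1;  k ← ⌊W⌋;  y ← x
 7          J ← ⌈W · Uniform(0,1)⌉
 8          if J ≤ n and slot J is occupied then exchange y and a_J
 9          if k ≤ n then insert y at position k
10      output the set S_t of stored items
```

The insertion in line 9 shifts the contents of slots $k,\dots,n$ one place to the right and drops anything that leaves slot $n$. If $k>n$, then $y$ is dropped.

For an example, take $p=1/2$ and $n=3$. A first batch of three items is stored in random order. At the next step, $W$ decays to $1.5$: slot 1 is kept, slot 2 is kept with probability $1/2$, and slot 3 is emptied. Now one item $x$ arrives, so that $W=2.5$ and $k=2$. Each occupied slot is chosen for the exchange with probability $0.4$. After line 9, the probabilities are as follows.

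| | slot 1 | slot 2 | slot 3 | in the sample |
|---|---|---|---|---|
| $x$ | 0.4 | 0.4 | 0.2 | 1 |
| each old item | 0.2 | 0.2 | 0.1 | 0.5 |

The required ratio $2:1$ holds in each slot separately.

### 4.2 Properties of S-TBS

Theorem 4.1 asserts that the pattern in the example always holds. Its proof is in Appendix A.

**Theorem 4.1.** *For all $t\ge0$, $i\in U_t$, and $1\le j\le n$, the slots of S-TBS after step $t$ satisfy*

$$
\Pr[a_j=i]=c_j(W_t)\,\frac{w_t(i)}{W_t}.
$$

*Consequently, S-TBS satisfies (2).*

The formula does not involve $n$, so for each $m\le n$ the first $m$ slots satisfy (2) with bound $m$. The occupied slots always form a prefix of the list. If its length is stored, line 3 takes one coin flip and line 9 shifts at most one item. Each arrival and each decay step thus costs a constant number of operations.

The optimality properties of [7] depend only on (2), so both schemes have them. We include the argument, which is essentially that of [7].

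**Corollary 4.2.** *For both R-TBS and S-TBS, $\mathrm E|S_t|=C_t$, and no sample with this expected size has smaller size variance. If $\mathcal B_t\ne\emptyset$, then no sample that satisfies (1) has expected size above $W_t$, or above $C_t$ if its size is bounded by $n$.*

*Proof.* Summing (2) over $i$ gives the mean. Let $N$ be integer-valued with mean $C_t$, and put $X=N-\lfloor C_t\rfloor$ and $f=\mathrm E[X]$. Since $X^2\ge X$, we have $\mathrm{Var}[N]\ge f-f^2$, with equality when $X\in\{0,1\}$. Under (1), the inclusion probabilities are $r\,w_t(i)$ for some $r$, and the expected size is $rW_t$. An item of $\mathcal B_t$ has weight 1, which forces $r\le1$. ∎

The condition $\mathcal B_t\neq\emptyset$ is used implicitly in [7]. It cannot be dropped: if only one item ever arrives, keeping it forever satisfies (1).

## 5 Related Work

**Time decay and sampling:** Aggarwal [1] biases a reservoir by arrival index rather than by elapsed time. Chao's scheme [3] keeps the sample size fixed, and so must give up proportionality when the total weight is too small. When $k>n$, lines 7 and 8 of Algorithm 3 are Chao's replacement rule in the absence of overweight items. The guarantee (2), latent samples, and Algorithms 1 and 2 are due to Hentschel, Haas, and Tian [7]. Their later papers treat general decay functions [8] and arbitrary item weights [9], which we do not address.

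**Samples built from single draws:** Cascade Sampling, due to Braverman, Ostrovsky, and Vorsanger [2], also builds a reservoir from samples of size one and passes displaced items along a list. Its $j$th entry is a weighted draw from the items not in earlier entries. This yields the design of Efraimidis and Spirakis [5], which does not satisfy (1) in general. The requirement that every draw have the same *unconditional* distribution appears in Fellegi's method [6] for fixed-size sampling from a fixed population. S-TBS maintains that property on a decaying stream by running the Fisher–Yates shuffle on a list of real-valued length. For $\lambda=0$ it is exactly the truncated shuffle of Section 2.

## 6 Conclusion

The inclusion theorem for R-TBS says that one item drawn from the reservoir is a weighted sample of size one, and in this form it follows from the recursion for the weights. Imposing the same property on every slot gives the same guarantee with no fractional samples.

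The two schemes need not have the same joint inclusion probabilities. For instance, a saturated R-TBS reservoir accepts one of at most two possible numbers of items from a batch, whereas this number can vary more under S-TBS. We have not studied whether the distributed implementations of [7] extend to S-TBS.

## A Proofs

**Proof of Theorem 3.1.** The size assertion holds because $S_t$ is produced from a latent sample of weight $C_t$. By (4), it remains to show that $W_t\mu_t=w_t$.

*Downsampling preserves the distribution of a probe.* Condition on the input to Algorithm 2. As observed in [7], the routine treats all full items alike. It therefore suffices to check that the probe hits the input's partial item, if there is one, with unchanged probability. In cases (a), (b), and (c), the expected final mass of that item is

$$
\frac fC\cdot C',\qquad
1-(1-f')\cdot\frac{1-\theta f}{1-f'},\qquad
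\theta f\cdot1,
$$

respectively. Each equals $\theta f$, so the probability is $\theta f/C'=f/C$, as it was before.

*The probe obeys the weight recursion.* We claim that

$$
W_t\mu_t=p\,W_{t-1}\mu_{t-1}+\mathbf 1_{\mathcal B_t}. \tag{5}
$$

In the first branch of Algorithm 1, lines 2 and 4 do not affect the probe's distribution. Line 3 adds the masses $\mathbf 1_{\mathcal B_t}$ to expected masses $pW_{t-1}\mu_{t-1}$, for a total of $W_t$. This gives (5).

In the second branch, probe the same uniformly chosen position before and after line 7. Independently of its content, it is overwritten with probability $\mathrm E[m]/n=B_t/W_t$, and it then holds a uniform item of $\mathcal B_t$. Since $1-B_t/W_t=pW_{t-1}/W_t$, this again gives (5).

Finally, $W_0\mu_0=\mathbf 1_{\mathcal B_0}$. So $W_t\mu_t$ satisfies the recursion (3) that defines $w_t$. ∎

**Proof of Theorem 4.1.** Let $w(i)$ denote the current weights and $W$ their sum. We show that each decay step and each arrival preserves the invariant

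$$
\Pr[a_j=i]=c_j(W)\,\frac{w(i)}{W}
\qquad\text{for all } j\le n \text{ and all items } i \text{ seen so far}, \tag{6}
$$

which is vacuous at the start.

Summing (6) over $i$ shows that slot $j$ is occupied with probability $c_j(W)$. No item is stored twice, so summing over $j$ shows that item $i$ is stored with probability $\min(n,W)\,w(i)/W$. These two facts give the two parts of (2). The first also shows that line 3 never divides by zero.

*Decay:* The ratio $w(i)/W$ does not change, and line 3 replaces the factor $c_j(W)$ in (6) by $c_j(pW)$.

*Arrival:* Let $W$ and $W'=W+1$ be the total weights before and after $x$ arrives, so that $k=\lfloor W'\rfloor$. Every occupied slot has index at most $k$, and is therefore chosen in line 8 with probability exactly $1/W'$, whatever the slots contain. After that line, slot $j$ holds $x$ with probability $c_j(W)/W'$, and it holds an old item $i$ with probability

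$$
c_j(W)\,\frac{w(i)}{W}\Bigl(1-\frac1{W'}\Bigr)=c_j(W)\,\frac{w(i)}{W'}.
$$

Since $w(x)=1$, the last expression is valid for all items. For $j<k$ we have $c_j(W)=1=c_j(W')$, so these slots satisfy (6). If $k>n$, there are no other slots.

If $k\le n$, then $W<n$, so an old item $i$ was stored with probability $w(i)$. Hence $y=i$ with probability $w(i)/W'$, and $y=x$ with the remaining probability $1/W'$. Because $c_k(W')=1$, this is what (6) requires of slot $k$. Each slot $j>k$ receives the content of slot $j-1$, and $c_{j-1}(W)=c_j(W')$, so these slots satisfy (6) as well. ∎
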